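# Sequential Neural Posterior and Likelihood Estimation Can Return the Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential neural posterior estimation (SNPE) and sequential neural likelihood estimation (SNLE) direct their later simulations towards the observed data. It has been conjectured that the accuracy guarantees of one-shot training therefore carry over to sequential training. We give counterexamples and determine how large the loss can be. Consider a Gaussian mean in dimension $d\ge3$, with $n$ observations, and a small class of mixture networks that contains the truth. For every $0<\alpha<d/2$, one round of $n^\alpha$ simulations recovers the posterior, while each later round returns the *prior*. This happens although all simulations are retained and the training criterion is optimized exactly. A general upper bound shows that the exponent $d/2$ is sharp. Sequential training can thus raise the required budget from an arbitrarily small power of $n$ to that of approximate Bayesian computation. When the class is only approximately correct, even unlimited simulation can fail: for a sample mean of non-Gaussian data, two rounds of population-level SNPE recover the posterior if $d\le4$ and return the prior if $d\ge5$.

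## 1 Introduction

Neural posterior estimation (NPE) and neural likelihood estimation (NLE) fit a conditional density to simulated pairs of parameters and summaries (Papamakarios and Murray, 2016; Lueckmann et al., 2017; Greenberg et al., 2019; Papamakarios et al., 2019). Their one-shot versions draw all parameters from the prior. Their sequential versions work in rounds, drawing new parameters from the current posterior approximation, and often perform better in benchmarks (Lueckmann et al., 2021).

Frazier et al. (2024) study the one-shot methods as both the sample size $n$ and the number of simulations $N$ grow. Under high-level conditions, they obtain posterior concentration and asymptotic normality. For a correctly specified mixture class, they argue that $N\gtrsim n\log n$ suffices for concentration in any parameter dimension $d$. Accept/reject approximate Bayesian computation (ABC) instead needs about $n^{d/2}$ simulations (Frazier et al., 2018). They close by conjecturing that their bounds also serve as upper bounds for SNPE, because further rounds should refine the approximation. Later guarantees, such as those of Rödder et al. (2025) and Li and Tang (2026), also concern amortized training.

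Less is known about the sequential methods. Greenberg et al. (2019) justify their loss as $N\to\infty$ for a fixed, correctly specified problem, and Yang et al. (2024) analyze its Monte Carlo approximation. The atomic form of this loss does not identify the mass placed outside the support of the prior, which causes "leakage" (Greenberg et al., 2019; Durkan et al., 2020). The work closest to ours is Deistler et al. (2022). They show experimentally that mass also leaks into regions of the support that the training data do not cover, and they propose truncated proposals as a remedy. We know of no earlier result that proves a gap in simulation cost in favor of one-shot training, or that determines the budget needed to prevent leakage.

We make three contributions. The first is a counterexample to the conjecture, with a sharp threshold. In it the prior has full support, the loss identifies the posterior, the class contains the truth, and the first round is accurate. Nevertheless, every later round of SNPE returns the prior if $N=n^{\alpha}$ with $\alpha<d/2$. We also prove that $\alpha>d/2$ suffices for all regular models and all correctly specified classes of comparable size and smoothness. The example is therefore the worst possible, up to factors $n^{o(1)}$.

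The second contribution shows that the failure does not require overfitting. The ordinary $O(1/n)$ error of the Gaussian approximation to a sample mean can trigger it when $N=\infty$. In our example this happens exactly when $d\ge5$.

The third is to show that SNLE, which involves no proposal correction, fails at the same finite budgets as SNPE.

Section 2 introduces the example and Section 3 the algorithms. Section 4 gives the upper and lower bounds for SNPE. Section 5 treats approximate classes and a remedy, Section 6 treats SNLE, and Section 7 concludes. All proofs are in the Appendix.

## 2 Motivating Example

Let $y_1,\dots,y_n$ be iid $\mathcal N(\theta,I_d)$, let the prior $p$ be $\mathcal N(0,I_d)$, and let the summary $S_n$ be the sample mean. Its rate of convergence is $\nu_n=\sqrt n$. For $\phi=(a,A,V)$, define
$$
g_\phi(s\mid\theta)=\mathcal N(s;a+A\theta,V/n),\qquad m_\phi(s)=\int g_\phi(s\mid\theta)p(\theta)\,d\theta,\qquad h_\phi(\theta\mid s)=\frac{p(\theta)g_\phi(s\mid\theta)}{m_\phi(s)} .
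$$
For a nonnegative function $v$, which we call the gate, consider the mixture density network
$$
q_{\phi,v}(\theta\mid s)=\{1-W(s)\}\,h_\phi(\theta\mid s)+W(s)\,p(\theta),\qquad W(s)=\frac{v(s)}{m_\phi(s)+v(s)} . \tag{1}
$$
It has a learned Gaussian expert and may fall back on the prior where that expert fits badly. The choice $\phi=(0,I,I)$, $v=0$ gives the exact posterior.

Table 1 lists the limits that we prove for the four budgets used in the experiments of Frazier et al. (2024). In every filled cell, the output of the first round converges to the posterior.

| | $N=n$ | $N=n\log n$ | $N=n^{3/2}$ | $N=n^2$ |
|---|---|---|---|---|
| $d=3$ | prior | prior | – | posterior |
| $d=4$ | prior | prior | prior | – |
| $d\ge5$ | prior | prior | prior | prior |

*Table 1: The distribution that SNPE and SNLE approach in total variation after any fixed number $k\ge2$ of rounds (Theorems 2 and 4). A dash marks the boundary $N=n^{d/2}$.*

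The mechanism is as follows. Among $N$ simulations, a few have unusually large residuals. The criterion improves if one of them is absorbed by a bump in $v$ of mass about $1/N$. From the second round on, such simulations lie next to $S_n$. The bump then asserts that *every* parameter reproduces $S_n$, to within sampling error, with probability about $1/N$. The true prior predictive probability of doing so is about $n^{-d/2}$. If $N$ is much smaller than $n^{d/2}$, the bump dominates.

## 3 Setup: Sequential Estimation

Let $p$ be a prior density that is positive on $\Theta\subseteq\mathbb R^d$, and let $g_n(s\mid\theta)$ be the density of the simulated summary. Write $m$ for the prior predictive density and $\pi(\theta\mid s)$ for the partial posterior.

We condition on the observed summary and treat $S_n$ as an arbitrary bounded sequence, so probabilities refer to the simulations. Conclusions that hold for every such sequence also hold in probability when $S_n=O_p(1)$.

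For a proposal density $p_j$ and a conditional density $q(\theta\mid s)$, put
$$
m_j(s)=\int g_n(s\mid\theta)p_j(\theta)\,d\theta,\qquad q^{(j)}(\theta\mid s)\propto q(\theta\mid s)\,\frac{p_j(\theta)}{p(\theta)},
$$
where $q^{(j)}$ is normalized over $\theta$. The number of rounds $R$ is fixed, and $p_1=p$.

**Algorithm 1 (SNPE).** For $k=1,\dots,R$:

1. Draw $N$ independent pairs $(\theta^i,S^i)$, $i\in I_k$, from $p_k(\theta)g_n(s\mid\theta)$.
2. Let $\widehat q_k$ maximize $\sum_{j\le k}\sum_{i\in I_j}\log q^{(j)}(\theta^i\mid S^i)$ over $q\in\mathcal Q$.
3. Output $\widehat\pi_k=\widehat q_k(\cdot\mid S_n)$ and set $p_{k+1}=\widehat\pi_k$.

**Algorithm 2 (SNLE).** Proceed in the same way with a class $\mathcal Q$ of likelihoods. In step 2, maximize $\sum_{j\le k}\sum_{i\in I_j}\log q(S^i\mid\theta^i)$. In step 3, take $\widehat\pi_k(\theta)\propto p(\theta)\widehat q_k(S_n\mid\theta)$.

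The first is Algorithm 1 of Greenberg et al. (2019), also called APT or SNPE-C. The second is the algorithm of Papamakarios et al. (2019), with exact sampling from the proposals. Both retain all earlier simulations, and in both $\widehat\pi_1$ is the one-shot estimate. Ties may be broken by any measurable rule.

## 4 Sequential Neural Posterior Estimation

### 4.1 Definitions and preliminaries

For densities $f$ and $f'$, let $d_{\rm TV}(f,f')=\frac12\int|f-f'|$ and $d_{\rm H}^2(f,f')=1-\int\sqrt{ff'}$. Write KLD for the Kullback–Leibler divergence. Then $d_{\rm TV}^2\le2d_{\rm H}^2\le{\rm KLD}$. We abbreviate "with probability tending to one" to *whp*.

**Definition 1.** The *error of $q$ on round $j$*, denoted $e_j(q)$, is the squared Hellinger distance between the joint density $p_j(\theta)g_n(s\mid\theta)$ and its fitted version. The fitted version is $m_j(s)q^{(j)}(\theta\mid s)$ for SNPE and $p_j(\theta)q(s\mid\theta)$ for SNLE.

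We work with finite classes, such as networks with finite-precision weights. The following bound is standard. Its argument goes back at least to Barron and Cover (1991); see Agarwal et al. (2020) for adaptively collected data.

**Lemma 1.** *Let $\mathcal Q$ be finite and contain the true conditional density. For either algorithm, each $k\le R$ and each $\epsilon\in(0,1)$, with probability at least $1-\epsilon$,*
$$
\sum_{j\le k}e_j(\widehat q_k)\le\frac{\log(|\mathcal Q|/\epsilon)}{N}.
$$

### 4.2 Statistical guarantees

Two conditions convert this average error into accuracy at $S_n$.

**Assumption 1.** There is a sequence $\nu_n\to\infty$ such that, for every $r>0$, some $c_r>0$ and all large $n$,
$$
\int_{\|s-S_n\|\le r/\nu_n}m(s)\,ds\ge c_r\nu_n^{-d}.
$$

**Assumption 2.** There is a constant $C$ such that, if $q$ is $\pi$ or any posterior approximation that the class can produce, then
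$$
d_{\rm TV}\{q(\cdot\mid s),q(\cdot\mid S_n)\}\le C\nu_n\|s-S_n\|\qquad\text{whenever }\|s-S_n\|\le1/\nu_n .
$$

*Remark 1.* Assumption 1 is a compatibility condition: it gives the usual ABC acceptance rate at tolerance $1/\nu_n$. Assumption 2 is the smoothness condition of Frazier et al. (2024, Assumption 6) with a factor $\nu_n$ inserted. A posterior of width $1/\nu_n$ that moves with $s$ needs this factor.

**Theorem 1.** *Under Assumptions 1 and 2, for either algorithm and each $k\le R$,*
$$
\nu_n^{d}\,e_1(\widehat q_k)=o_p(1)\quad\text{implies}\quad d_{\rm TV}\{\widehat\pi_k,\pi(\cdot\mid S_n)\}=o_p(1).
$$
*In particular, the conclusion holds if $\mathcal Q$ is finite, contains the truth, and $N/\{\nu_n^{d}\log(2|\mathcal Q|)\}\to\infty$.*

### 4.3 The impact of a second round

Theorem 1 asks for the budget of ABC and makes no use of the focused rounds, so it may look wasteful. We now show that its exponent cannot be improved.

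Return to Section 2. Call a number *on the grid* if it is an integer multiple of $n^{-d}$. Let $\Phi$ consist of all $(a,A,V)$ with entries on the grid, $V$ symmetric, $\|a\|\le1$, $\|A-I\|\le\frac12$ and $\|V-I\|\le\frac12$. Let $\kappa(x)=2^{-d}e^{-\|x\|_1}$. A *unit* is a function
$$
s\mapsto\lambda\,\nu_n^d\,\kappa\{\nu_n(s-c)\},\qquad 0\le\lambda\le1,\quad\|c\|\le n,
$$
with $\lambda$ and the entries of $c$ on the grid.

**Assumption 3.** The family $\mathcal V$ of gates contains every unit, including $v=0$. There are constants $K\ge2$ and $C_0$ such that $\log|\mathcal V|\le(\log n)^K$, and every nonzero $v\in\mathcal V$ is positive with $\log v$ being $C_0\nu_n$-Lipschitz.

*Remark 2.* The units alone satisfy Assumption 3, and then (1) has $O(d^2)$ parameters. The logarithm of a nonzero unit is a ReLU network with $2d$ hidden neurons. Hence $\log v$ may also range over any larger architecture with polylogarithmically many weights of $O(\log n)$ bits, subject to the Lipschitz bound.

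**Theorem 2.** *In the Gaussian mean model with $d\ge3$, run SNPE over $\mathcal Q=\{q_{\phi,v}:\phi\in\Phi,\,v\in\mathcal V\}$, where $\mathcal V$ satisfies Assumption 3. Suppose that $\log N/\log n\to\alpha\in(0,\infty)$.*

*(i) If $\alpha<d/2$, then whp*
$$
d_{\rm TV}\{\widehat\pi_1,\pi(\cdot\mid S_n)\}\le N^{-1/2+o(1)}\qquad\text{and}\qquad\max_{2\le k\le R}d_{\rm TV}(\widehat\pi_k,\,p)\le n^{\alpha-d/2+o(1)} .
$$

*(ii) If $\alpha>d/2$, then $d_{\rm TV}\{\widehat\pi_k,\pi(\cdot\mid S_n)\}=o_p(1)$ for every $k\le R$.*

In case (i), the sequential output does not concentrate at any rate. One-shot NPE is accurate, whether it is given $N$ simulations or the whole budget $RN$.

*Remark 3.* Frazier et al. (2024) obtain asymptotic normality when $\nu_n\gamma_N\to0$, where $\gamma_N$ is an assumed bound on the error at the limiting summary. Theorem 2 shows that such a pointwise bound can hold after one round and be lost in the next. What training does control is the average error $\sum_je_j$. If $\gamma_N^2$ denotes this error, then $\nu_n\gamma_N\to0$ suffices when $d\le2$, by Theorem 1. It does not suffice for any $d\ge3$: take $1<\alpha<d/2$ and apply Lemma 1.

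*Remark 4.* We prove one-shot accuracy directly, without invoking the theorems of Frazier et al. (2024). Read literally, some of their conditions fail for a Gaussian mean with a fixed prior, for instance their Assumption 4 and, with a constant free of $n$, their Assumption 6. What we refute is the claim that a budget sufficient for one-shot training is sufficient for sequential training.

## 5 The Choice of $\mathcal Q$ and of the Loss

### 5.1 The impact of dimension under unlimited simulation

Theorem 2(ii) relies on the class containing the truth. In applications, a Gaussian expert is correct only asymptotically.

Let $y_i=\theta+\sigma_i\varepsilon_i$, where the $\varepsilon_i$ are $\mathcal N(0,I_d)$, the $\sigma_i^2$ are uniform on $\{\frac12,\frac32\}$, and all are independent. Keep the prior $\mathcal N(0,I_d)$ and the sample mean as summary.

We remove all restrictions on how the network depends on $s$. At each $s$ it may output any density $(1-W)h+Wp$. Here $W\in[0,1]$, and $h$ is Gaussian with mean within distance one of $s$ and covariance between $I/(2n)$ and $2I/n$.

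We also take $N=\infty$, replacing the criterion of Algorithm 1 by its expectation. Round $k$ then minimizes
$$
\int\sum_{j\le k}m_j(s)\,{\rm KLD}\{\pi^{(j)}(\cdot\mid s)\,\|\,q^{(j)}(\cdot\mid s)\}\,ds. \tag{2}
$$
We define $\widehat q_k(\cdot\mid s)$ as any minimizer of the integrand at $s$.

**Theorem 3.** *In this setting, ${\rm KLD}\{\pi(\cdot\mid S_n)\|\widehat\pi_1\}=O(n^{-2})$ for every $d\ge1$. For the second round:*

*(i) if $d\le4$, then ${\rm KLD}\{\pi(\cdot\mid S_n)\|\widehat\pi_2\}\to0$;*

*(ii) if $d\ge5$, then $d_{\rm TV}(\widehat\pi_2,p)\le n^{-1/4}$ for all large $n$.*

*Remark 5.* At $s=S_n$, the second round outweighs the first in (2) by a factor of order $n^{d/2}$. Opening the gate helps to fit the excess kurtosis, which lowers the second-round divergence by about $n^{-2}$. Losing the posterior altogether raises the first-round divergence by only $O(\log n)$. The trade is profitable when $d/2>2$.

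### 5.2 Preconditioning removes the dimension factor

The failure in Theorem 2 is not an unavoidable cost of simulating near $S_n$. Consider preconditioning in the sense of Wang et al. (2024), for which Kelly et al. (2026) give a related population-level bound.

**Corollary 1.** *Let Assumptions 1 and 2 hold, and let $\mathcal Q$ be finite and contain $\pi$. Let $\mathcal A$ contain the ball of radius $1/\nu_n$ about $S_n$. Train NPE with the uncorrected log loss on $N$ iid pairs with density proportional to $p(\theta)g_n(s\mid\theta)1\{s\in\mathcal A\}$. If*
$$
\frac{N}{m(\mathcal A)\,\nu_n^d\,\log(2|\mathcal Q|)}\to\infty,
$$
*then the total variation error at $S_n$ is $o_p(1)$.*

In the Gaussian example, taking $\mathcal A$ to be that ball gives $m(\mathcal A)\nu_n^d=O(1)$. With the class of Theorem 2, polylogarithmically many accepted pairs then suffice. As in Deistler et al. (2022), they can be generated from a truncated prior. Truncating at distance $\log n/\nu_n$ from $S_n$ gives an acceptance rate of order $(\log n)^{-d}$, and changes the law of an accepted pair by less than any power of $1/n$.

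## 6 Sequential Neural Likelihood

Let $\mathcal V_J$ consist of all sums of $J=\lceil(\log n)^{d+2}\rceil$ units. For large $n$ it satisfies Assumption 3 with $K=d+4$ and $C_0=\sqrt d$. Consider the mixture-of-experts likelihoods
$$
q_{\phi,v}(s\mid\theta)=\frac{g_\phi(s\mid\theta)+v(s)}{1+\Lambda},\qquad\Lambda=\int v,\qquad\phi\in\Phi,\quad v\in\mathcal V_J. \tag{3}
$$
This class contains the true likelihood, and its posteriors are those in (1).

**Theorem 4.** *In the Gaussian mean model with $d\ge3$, run SNLE over the class (3), and suppose that $\log N/\log n\to\alpha\in(0,\infty)$. Then conclusions (i) and (ii) of Theorem 2 hold.*

*Remark 6.* One-shot NLE may also place units on extreme residuals. These are scattered over the prior predictive distribution and miss $S_n$. The second round supplies extreme residuals at the point where the likelihood will be evaluated.

## 7 Discussion

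One-shot guarantees do not extend to the standard sequential algorithms at the same budget. For correctly specified classes of polylogarithmic entropy that satisfy Assumptions 1 and 2, the worst-case sequential budget is $\nu_n^{d+o(1)}$ when $d\ge3$. For approximately correct classes, no budget need suffice.

These are worst-case results about exact optimizers. They do not say that sequential training is harmful for every architecture, and they do not account for regularization by early stopping. We have not analyzed the atomic loss, the importance-weighted loss of Lueckmann et al. (2017), or the boundary exponent $\alpha=d/2$.

The results do show that a sequential guarantee below the cost of ABC must use more than the size, the smoothness and the correctness of the class. It must restrict how the class can place mass far from the proposal, or it must change the training scheme, as in Corollary 1.

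## Appendix A: Proofs of Technical Results

Write $\nu=\nu_n$, $L=\log n$ and $\rho=L^{2/3}$, and let $\varphi$ be the $\mathcal N(0,I_d)$ density. A quantity is *negligible* if it is $o(n^{-M})$ for every $M$. Thus $e^{-c\rho^2}$ is negligible for every $c>0$, while $e^{C\rho}=n^{o(1)}$. Inequalities are asserted for large $n$.

### A.1 Lemmas

**Proof of Lemma 1.** Fix $q$. For $i\in I_j$, let $Y_i$ be the ratio of the fitted to the true round-$j$ joint density at $(\theta^i,S^i)$. Given the earlier rounds, these ratios are independent and $\mathbb E\sqrt{Y_i}=1-e_j(q)\le e^{-e_j(q)}$. Conditioning round by round gives
$$
\mathbb E\Big[\exp\Big\{N\sum_{j\le k}e_j(q)\Big\}\prod_{j\le k}\prod_{i\in I_j}\sqrt{Y_i}\Big]\le1 .
$$
By Markov's inequality and a union bound, with probability at least $1-\epsilon$ the bracketed variable is at most $|\mathcal Q|/\epsilon$ for every $q$. At $q=\widehat q_k$ the product is at least one, because the truth belongs to $\mathcal Q$. ∎

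**Lemma 2.** *In a fixed dimension, suppose that a Gaussian law is within a sufficiently small total variation distance $\epsilon$ of $\mathcal N(0,I)$. Then its mean $b$ and covariance $\Sigma$ satisfy $\|b\|+\|\Sigma-I\|\le C\epsilon$. Hence the log-ratio of the two densities is a quadratic polynomial with coefficients $O(\epsilon)$.*

*Proof.* The characteristic functions differ by at most $2\epsilon$. Comparing their moduli at unit vectors gives $\|\Sigma-I\|\le C\epsilon$. It follows that $|e^{\mathrm iy^\top b}-1|\le C\epsilon$ for all $\|y\|\le1$, which gives $\|b\|\le C\epsilon$. ∎

The remaining lemmas concern the setting of Theorem 2 or Theorem 4, with $0<\alpha<d/2$. Rescale by $t=\nu\theta$ and $x=\nu s$, transforming $v$ as a density. This changes neither the maximizers nor the distances. Keeping the same symbols, we have
$$
g(x\mid t)=\varphi(x-t),\qquad g_\phi(x\mid t)=\mathcal N(x;\nu a+At,V),\qquad \max(p,m)\le n^{-d/2}.
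$$
A unit is now $\lambda\kappa(x-c)$, and the observed summary is $x_0=\nu S_n=O(\nu)$. Every gate satisfies
$$
v(x)\le e^{C_0\|x-x_0\|}\,v(x_0). \tag{4}
$$
Let $(\widehat\phi_k,\widehat v_k)$ be the fit after round $k$. Uniformly over $\Phi$ we have $m_\phi(x_0)\asymp n^{-d/2}$. Therefore
$$
\widehat\pi_k=(1-W_k)\,h_{\widehat\phi_k}(\cdot\mid x_0)+W_k\,p,\qquad\frac{W_k}{1-W_k}\asymp n^{d/2}\,\widehat v_k(x_0). \tag{5}
$$
Put $\eta=L^K/\sqrt N$.

**Lemma 3.** *There is a constant $C_1$ such that, whp, every $\widehat\phi_k=(a,A,V)$ with $k\le R$ satisfies*
$$
\nu\|a\|+\nu\|A-I\|+\|V-I\|\le C_1\eta. \tag{6}
$$
*For SNLE, also $\int\widehat v_k\le1$ whp.*

*Proof.* Apply Lemma 1 with $\epsilon=1/n$. Whp, the round-one joint density fitted by $\widehat q_k$ is within total variation distance $\eta$ of $pg$.

Write $(\phi,v)$ for the fit. For SNPE, let $\Gamma=mh_\phi$ and $w=\int mW$. For SNLE, let $\Gamma=pg_\phi$ and $w=\Lambda/(1+\Lambda)$. In both cases $\Gamma$ is Gaussian and the fitted joint density is within distance $w$ of $\Gamma$. The fitted joint law also dominates a product measure of mass $w$ under which $t$ follows $p$.

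Since $p\le n^{-d/2}$, this product measure gives mass at least $w/2$ to $\{\|x-t\|>\rho\}$. That set has negligible probability under $pg$. Hence $w\le4\eta$, which proves the last claim and shows that $d_{\rm TV}(\Gamma,pg)\le5\eta$.

In the coordinates $z=(z_1,z_2)=(t/\nu,\,x-t)$, the law $pg$ is standard Gaussian. By Lemma 2, $\log\{\Gamma/(pg)\}$ is a quadratic polynomial in $z$ with coefficients $O(\eta)$. It differs from $\log(g_\phi/g)$ by a function of $x$ alone. Differentiating in $t$ with $x$ fixed shows that
$$
(A^\top V^{-1}-I)z_2+\nu A^\top V^{-1}\{(I-A)z_1-a\}
$$
has coefficients $O(\eta)$. The matrices $A$, $V$ and their inverses are bounded on $\Phi$, so (6) follows. ∎

Call $\phi$ *good* if it satisfies (6). For good $\phi$, direct substitution shows that $\log(g_\phi/g)$ is a quadratic polynomial in $z$ with coefficients $O(\eta)$. This has two consequences.

- **(G1)** The Gaussian $h_\phi(\cdot\mid x_0)$ has mean $x_0+o(1)$ and covariance $I+o(1)$. Its total variation distance from $\pi(\cdot\mid x_0)$ is $O(\eta)$.
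- **(G2)** Let $\|x\|\le\nu\rho$. If $\|x-t\|\le\rho$, then $\frac12\le g_\phi/g\le2$. Otherwise both $g_\phi$ and $g$ are at most $e^{-\rho^2/3}$.

Generate each parameter by first selecting a component of the proposal (5). Call a simulation *local* if the Gaussian expert was selected, and *diffuse* if the prior was. All first-round simulations are diffuse. The residuals $\xi_i=x_i-t_i$ are iid $\mathcal N(0,I)$. For $i\in I_j$, write
$$
g_i=\varphi(\xi_i),\qquad g_{\phi,i}=g_\phi(x_i\mid t_i),\qquad \bar m_i=m_j(x_i),\qquad\bar m_{\phi,i}=\int g_\phi(x_i\mid t)p_j(t)\,dt .
$$

**Lemma 4.** *Whp, the following hold for the $RN$ simulations.*

1. *$\|x_i-x_0\|\le\rho$ for local $i$, and $\|x_i-x_0\|\ge L^2$ for diffuse $i$.*
2. *$\sum_i1/g_i\le NL^d$.*
3. *$\bar m_i\ge n^{-2d}$ for all $i$, and $\bar m_i\le2n^{-d/2}$ for diffuse $i$.*
4. *For every good $\phi$ and all $i$, $\frac12\le g_{\phi,i}/g_i\le2$ and $\frac13\le\bar m_{\phi,i}/\bar m_i\le3$.*
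5. *$\sup_c\sum_{i\text{ diffuse}}\kappa(x_i-c)\le C$.*

*Proof.* By Lemma 3, all fits are good whp. Given a past in which the preceding fit is good, a local $x_i$ is Gaussian with mean $x_0+o(1)$ and covariance $2I+o(1)$. By drawing a prior parameter in advance for every index, we may regard the diffuse $x_i$ as a subset of $RN$ iid draws from $m$.

Gaussian tail bounds give the first half of part 1. They also give $\|\xi_i\|\le\rho$ and $\|x_i\|\le\nu\rho$ for all $i$, whp. The second half of part 1 fails with probability $O(Nn^{-d/2}L^{2d})=o(1)$.

For part 2, $\mathbb E[1\{\|\xi_i\|\le\rho\}/g_i]$ is the volume of a ball of radius $\rho$, which is $o(L^d)$. Apply Markov's inequality.

For part 3, given the past, the event $\{\bar m_i<n^{-2d},\ \|x_i\|\le\nu\rho\}$ has probability $O\{n^{-2d}(\nu\rho)^d\}=o(1/N)$. Moreover, $m_j$ is at most $m$ plus the density of a local summary, and the latter is negligible at distance $L^2$ or more from $x_0$.

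The first half of part 4 is (G2). Integrating (G2) against $p_j$ gives
$$
\tfrac12\bar m_i-e^{-\rho^2/3}\le\bar m_{\phi,i}\le2\bar m_i+e^{-\rho^2/3},
$$
and part 3 then gives the second half.

For part 5, fix an integer $M$. The probability that some ball of radius $L^2$ contains more than $M$ diffuse summaries is at most $RN(CNn^{-d/2}L^{2d})^M$. This tends to zero when $M$ is large enough. The summaries farther than $L^2$ from $c$ contribute at most $RNe^{-L^2}$ to the sum. ∎

The next lemma supplies the extreme residual, and it is where $d\ge3$ is needed. That a superfluous mixture component can gain unbounded likelihood is a classical observation (Hartigan, 1985).

**Lemma 5.** *Suppose that $W_1$ is negligible whp. Then whp there is a local $i^*\in I_2$ such that, with $x^*=x_{i^*}$,*
$$
g_{i^*}\le\frac1{NL^{1/4}},\qquad\sum_i\frac{\kappa(x_i-x^*)}{\bar m_i}\le NL^{1/8}.
$$
*The sum runs over all $R$ rounds.*

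*Proof.* The tail of the $\chi^2_d$ law gives $\Pr\{\varphi(\xi_i)\le y\}\asymp y\{\log(1/y)\}^{d/2-1}$ as $y\to0$. Take $y=1/(NL^{1/4})$. The number of $i\in I_2$ with $g_i\le y$ is binomial, with mean of order $L^{d/2-5/4}\to\infty$. So such an index exists whp. Let $i^*$ be the first one. It is local whp, because $NW_1\to0$. We split the sum into three parts.

*First round.* These terms are negligible by parts 1 and 3 of Lemma 4.

*The term $i^*$.* The index $i^*$ depends only on the second-round residuals, so $t_{i^*}$ has law $p_2$. Hence $\|t_{i^*}-x_0\|\le L^{1/4}$ whp. Part 2 of Lemma 4 gives $\|\xi_{i^*}\|^2\le2\log(NL^d)$. Thus $\|x^*-x_0\|^2\le\{2+o(1)\}\log N$. Since $m_2$ is at least half of a Gaussian density with mean $x_0+o(1)$ and covariance $2I+o(1)$, we get $\bar m_{i^*}\ge N^{-1/2-o(1)}$. This term is therefore $o(N)$.

*All other terms.* Condition on the first round, on $i^*$ and on $(t_{i^*},x^*)$. Every other second-round pair has law $p_2g$, either unconditioned or conditioned on the event $g_i>y$, which has probability at least $\frac12$. Its summary has density at most $2m_2$, so its term has conditional mean at most $2\int\kappa=2$. A term from a round $j\ge3$ has mean one given the earlier rounds. The total mean is at most $2RN$, and Markov's inequality completes the proof. ∎

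Fix a grid center $c^*$ with $\|c^*-x^*\|_1\le\frac12$ in the rescaled coordinates. Then
$$
\tfrac12\le\kappa(x-c^*)/\kappa(x-x^*)\le2\qquad\text{for all }x. \tag{7}
$$

### A.2 Proofs of main results

**Proof of Theorem 1.** Let $q(\cdot\mid s)$ be the posterior approximation at $s$ given by $\widehat q_k$, and put
$$
H=\int m(s)\,d_{\rm H}^2\{\pi(\cdot\mid s),q(\cdot\mid s)\}\,ds=d_{\rm H}^2(m\pi,mq).
$$
For SNPE, $H=e_1(\widehat q_k)$. For SNLE, factor the fitted joint density as $\widehat m(s)q(\theta\mid s)$. Marginalization does not increase Hellinger distance, so
$$
\sqrt H\le d_{\rm H}(m\pi,\widehat mq)+d_{\rm H}(\widehat m,m)\le2\sqrt{e_1(\widehat q_k)} .
$$

Suppose that the total variation error at $S_n$ is at least $\epsilon$. Let $r=\min\{1,\epsilon/(4C)\}$. By Assumption 2, the error is at least $\epsilon/2$ whenever $\|s-S_n\|\le r/\nu$. Assumption 1 then gives
$$
4e_1(\widehat q_k)\ge H\ge c_r\nu^{-d}\epsilon^2/8.
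$$
This proves the first claim. The second follows from Lemma 1. ∎

**Proof of Corollary 1.** The conditional law of $\theta$ given $s\in\mathcal A$ is still $\pi(\cdot\mid s)$. Repeat the proofs of Lemma 1 and Theorem 1 for one round, with $m1_{\mathcal A}/m(\mathcal A)$ in place of $m$. ∎

**Proof of Theorem 2.** *Part (ii).* Assumption 1 holds because $S_n$ is bounded and the prior predictive law of the summary is $\mathcal N\{0,(1+1/n)I\}$.

For Assumption 2, use the rescaled coordinates. Uniformly over $\Phi$, the covariance of $h_\phi(\cdot\mid x)$ has eigenvalues bounded away from zero and infinity, and its mean is affine in $x$ with bounded slope. The weight $W$ is either zero or the logistic function of $\log v-\log m_\phi$, which has a bounded Lipschitz constant near $x_0$. So Assumption 2 holds. Since $\log|\mathcal Q|=O(L^K)$, Theorem 1 applies.

*Part (i).* Work on the events of Lemmas 3 and 4. Fix $k$ and let $\phi=\widehat\phi_k$. For $i\in I_j$,
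$$
q^{(j)}_{\phi,v}(t_i\mid x_i)=p_j(t_i)\,\frac{g_{\phi,i}+v(x_i)}{\bar m_{\phi,i}+v(x_i)} .
$$
Hence $\widehat v_k$ maximizes, over $\mathcal V$, the gain
$$
\Delta(v)=\sum_{i\in I_1\cup\dots\cup I_k}\left[\log\Big\{1+\frac{v(x_i)}{g_{\phi,i}}\Big\}-\log\Big\{1+\frac{v(x_i)}{\bar m_{\phi,i}}\Big\}\right].
$$
For diffuse $i$, Lemma 4 and $\alpha<d/2$ give
$$
\bar m_{\phi,i}\le6n^{-d/2}<\frac1{2NL^d}\le g_{\phi,i}.
$$
So every diffuse term of $\Delta(v)$ is strictly negative unless $v=0$.

For $k=1$ all terms are diffuse. Therefore $\widehat v_1=0$ and $W_1=0$. By (G1), the first-round error is $O(\eta)=N^{-1/2+o(1)}$. Lemma 5 now applies.

Let $k\ge2$. Choose $\lambda$ on the grid with $\frac12\le\lambda NL^{1/8}\le1$, and put $v^*=\lambda\kappa(\cdot-c^*)$. Among the positive logarithms in $\Delta(v^*)$, keep only the one for $i^*$. Lemma 5, part 4 of Lemma 4 and (7) give
$$
\Delta(v^*)\ge\log\frac{\lambda\kappa(x^*-c^*)}{g_{\phi,i^*}}-\lambda\sum_i\frac{\kappa(x_i-c^*)}{\bar m_{\phi,i}}\ge\log\big(2^{-d-3}L^{1/8}\big)-6\longrightarrow\infty .
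$$
Hence $\Delta(\widehat v_k)\ge1$.

On the other hand, the diffuse terms of $\Delta(\widehat v_k)$ are nonpositive. By (4) and Lemma 4,
$$
1\le\Delta(\widehat v_k)\le\sum_{i\text{ local}}\frac{\widehat v_k(x_i)}{g_{\phi,i}}\le2e^{C_0\rho}NL^d\,\widehat v_k(x_0).
$$
Thus $\widehat v_k(x_0)\ge n^{-\alpha-o(1)}$. By (5), $d_{\rm TV}(\widehat\pi_k,p)\le1-W_k\le n^{\alpha-d/2+o(1)}$. ∎

**Proof of Theorem 3.** Fix $s=S_n$, drop it from the notation, and use the coordinate $t=\nu(\theta-S_n)$. The prior becomes $p=\mathcal N(-\nu S_n,nI)$. Let $B=\{\|t\|\le\rho\}$, and let $\tilde O$ hide powers of $L$. Put
$$
\delta=\frac1{32n},\qquad\beta=\frac{d(d+2)}4,\qquad\psi(t)=\|t\|^4-(d+2)\|t\|^2,\qquad\mu=\mathcal N(0,I/2).
$$
Under $\varphi$ the variable $\|t\|^2$ is $\chi^2_d$, and under $\mu$ it is Gamma$(d/2,1)$. Their moments give
$$
\mathbb E_\varphi\psi=0,\qquad\mathbb E_\mu\psi=-\beta,\qquad{\rm Cov}_\mu(\psi,\|t\|^2)=0 .
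$$
By rotation invariance, $\psi$ is therefore uncorrelated under $\mu$ with every polynomial of degree at most two.

*Step 1: the posterior.* Let $\zeta=n^{-1}\sum_i\sigma_i^2-1$. Then $\pi\propto pf$, where $f(t)=\mathbb E\,\mathcal N\{t;0,(1+\zeta)I\}$. We have $|\zeta|\le\frac12$, $\mathbb E\zeta=0$ and $\mathbb E\zeta^2=1/(4n)$. Hoeffding's inequality gives $\Pr(|\zeta|>L/\nu)\le2e^{-2L^2}$, which is negligible even relative to $\min_B\varphi$. A Taylor expansion in $\zeta$ therefore gives, uniformly on $B$,
$$
f/\varphi=1+\delta\{\|t\|^4-2(d+2)\|t\|^2+d(d+2)\}+\tilde O(n^{-3/2}).
$$
Also, $\pi(t)\le Ce^{-\|t\|^2/3}$ and $|\log\pi(t)|\le C(1+\|t\|^2)$ everywhere.

Let $h_0$ be the Gaussian density proportional to $p\,\varphi\,e^{-\delta(d+2)\|t\|^2}$. It has mean $O(n^{-1/2})$ and covariance $I+O(1/n)$. On $B$, the function $\log(\pi/h_0)$ equals $\delta\psi$ plus a constant, up to $\tilde O(n^{-3/2})$. Both densities have negligible mass outside $B$, and $\mathbb E_\varphi\psi=0$, so the constant is itself $\tilde O(n^{-3/2})$. Thus
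$$
\log(\pi/h_0)=\delta\psi+\tilde O(n^{-3/2})\quad\text{on }B. \tag{8}
$$

Call a sequence of Gaussians $h$ *near* if its mean and covariance are within $O(1/n)$ of those of $h_0$. For near $h$, put $D=\log(\pi/h)$. On $B$,
$$
D=\delta\psi+P+\tilde O(n^{-3/2}),
$$
where $P=\log(h_0/h)$ is quadratic with coefficients $O(1/n)$. Let $\pi'\le C\pi$ be any probability density. Then $\int_{B^c}(1+|D|+e^{-D})\pi'$ is negligible. Since $D=\tilde O(1/n)$ on $B$, expanding the exponential gives
$$
\mathbb E_{\pi'}D+\log\mathbb E_{\pi'}e^{-D}=\tfrac12{\rm Var}_{\pi'}(\delta\psi+P)+\tilde O(n^{-5/2}). \tag{9}
$$

*Step 2: the first round.* With $\pi'=\pi$ and $h=h_0$, (9) gives ${\rm KLD}(\pi\|h_0)=O(n^{-2})$. The same bound therefore holds for the minimizer $\widehat\pi_1=p_2=(1-W_1)h_1+W_1p$. This is the first claim.

It follows that $d_{\rm H}^2(\pi,p_2)=O(n^{-2})$. The set $B^c$ has negligible mass under $\pi$ and mass at least $W_1/2$ under $p_2$. Hence $W_1=O(n^{-2})$. Then $d_{\rm TV}(h_1,h_0)=O(1/n)$, so $h_1$ is near, by Lemma 2 after an affine change of variables.

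*Step 3: the second-round criterion.* Put $\omega=p_2/p$. For a density $q$, write $Z_q=\int q\omega$ and $\tilde q=q\omega/Z_q$. Let $Z=Z_\pi$, which equals $m_2(S_n)/m(S_n)$.

On $B$, the ratios $\pi/\varphi$, $h_0/\varphi$, $h_1/\varphi$ and $p/p(0)$ are all $1+\tilde O(n^{-1/2})$. Everywhere, $h_1/p\le C/p(0)$. Consequently
$$
Z\asymp1/p(0)\asymp n^{d/2},\qquad\tilde\pi\le C\pi,\qquad d_{\rm TV}(\tilde\pi,\mu)=\tilde O(n^{-1/2}). \tag{10}
$$
By (2), the second round minimizes
$$
F(q)={\rm KLD}(\pi\|q)+Z\,{\rm KLD}(\tilde\pi\|\tilde q).
$$
Write $q=(h+up)/(1+u)$, with $u=\infty$ for $q=p$. For finite $u$,
$$
{\rm KLD}(\tilde\pi\|\tilde q)=T(h)-G(h,u),
$$
where
$$
T(h)={\rm KLD}(\tilde\pi\|\tilde h),\qquad G(h,u)=\mathbb E_{\tilde\pi}\log(1+up/h)-\log(1+u/Z_h).
$$
Since $Z_h/Z=\mathbb E_{\tilde\pi}e^{-D}$, the quantity $T(h)$ is the left side of (9) with $\pi'=\tilde\pi$. By (10) and the orthogonality of $\psi$, every near $h$ satisfies
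$$
T(h)=\tfrac12\delta^2{\rm Var}_\mu\psi+\tfrac12{\rm Var}_\mu P+\tilde O(n^{-5/2})\ \ge\ T(h_0)-\tilde O(n^{-5/2}). \tag{11}
$$
In particular $T(h_0)=O(n^{-2})$, and so
$$
F(\widehat\pi_2)\le F(h_0)=O(Zn^{-2}). \tag{12}
$$
For $d\le3$ the right side tends to zero, which proves part (i) in those dimensions.

*Step 4: a lower bound when $u$ is not large.* Let $d\ge4$, and let $(h,u)$ describe the minimizer $q=\widehat\pi_2$. We claim that, along any subsequence with $u\le n^{1/4}$,
$$
Z\,{\rm KLD}(\tilde\pi\|\tilde q)\ge Z\,T(h_0)-\tilde O(Zn^{-5/2})-o(u). \tag{13}
$$

By (12), $d_{\rm TV}(\tilde\pi,\tilde q)=O(1/n)$. We have $\tilde q=(1-w)\tilde h+wp_2$ with $w=u/(Z_h+u)$. In turn, $\tilde h$ is a mixture of $h$ and the Gaussian proportional to $hh_1/p$.

Suppose that the mean of $h$ diverged along a further subsequence. The covariance of $h$ lies between $I/2$ and $2I$, so both components of $\tilde h$ would give the unit ball vanishing mass. The mass of that ball under $\tilde q$ would then be at most its mass under $\varphi$, plus $o(1)$. This is impossible, because $\tilde q$ converges to $\mu$, which gives the ball strictly more mass than $\varphi$ does.

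So the mean of $h$ is bounded. Hence $Z_h\asymp Z$ and $w=o(1/n)$, which gives $d_{\rm TV}(\tilde h,\tilde h_0)=O(1/n)$. Up to an error $O(W_1/Z)$, these two densities are the Gaussians proportional to $hh_1/p$ and $h_0h_1/p$. By Lemma 2, their natural parameters differ by $O(1/n)$. The common factor $h_1/p$ cancels from this difference, so $h$ is near.

For near $h$ we have $Z_h/Z\to1$. Use $\log(1+y)\le y$ on $B$, and $\log(1+up/h)\le C(L+\|t\|^2)$ outside $B$. Up to a negligible term,
$$
G(h,u)\le\frac uZ\int_Bp_2\,\frac\pi h-\log\Big(1+\frac u{Z_h}\Big)\le o(u/Z).
$$
Together with (11), this proves (13).

*Step 5: dimension four.* Here (12) gives ${\rm KLD}(\pi\|\widehat\pi_2)=O(1)$. By data processing, this divergence is at least $\pi(B)\log\{1/\widehat\pi_2(B)\}-\log2$. Since $\widehat\pi_2(B)\le1/(1+u)+o(1)$, we get $u=O(1)$. Now $F(\widehat\pi_2)\le F(h_0)$ and (13) give
$$
{\rm KLD}(\pi\|\widehat\pi_2)\le{\rm KLD}(\pi\|h_0)+\tilde O(n^{-1/2})+o(1)\longrightarrow0 .
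$$

*Step 6: dimension five and above.* Let $\lambda=1/(nL^d)$, and let $q^*$ correspond to $(h_0,u^*)$ with $u^*=\lambda Z$. We have $\tilde\pi\ge(1-W_1)1_B\,\pi h_1/(Zp)$, and $\log(1+y)\ge\max(0,y-y^2)$ for $y\ge0$. Therefore
$$
\mathbb E_{\tilde\pi}\log\Big(1+\frac{u^*p}{h_0}\Big)\ge(1-W_1)\left\{\lambda\int_Bh_1\frac\pi{h_0}-\lambda^2\int_BZp\,\frac{\pi h_1}{h_0^2}\right\}.
$$
The first integral is $1+\tilde O(n^{-3/2})$, by (8) and $\mathbb E_\varphi\psi=0$. The second is $O(\rho^d)$, because its integrand is bounded. Since $W_1$ and $\lambda\rho^d$ are both $o(1/n)$, the right side is at least $\lambda\{1-o(1/n)\}$.

By (8), (10) and $\mathbb E_\mu\psi=-\beta$, we also have $Z_{h_0}/Z=1+\delta\beta+o(1/n)$. Hence
$$
\log(1+u^*/Z_{h_0})\le\lambda\{1-\delta\beta+o(1/n)\},
$$
and so $G(h_0,u^*)\ge\lambda\delta\beta/2$.

Finally, ${\rm KLD}(\pi\|q^*)\le{\rm KLD}(\pi\|h_0)+\log(1+u^*)=O(L)$. For some $c>0$, then,
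$$
F(q^*)\le Z\,T(h_0)-c\,Zn^{-2}L^{-d}+O(L).
$$
When $d\ge5$ we have $Zn^{-2}\gtrsim n^{1/2}$. This upper bound is then eventually smaller than the lower bound that (13) places on $F(\widehat\pi_2)$. So no subsequence has $u\le n^{1/4}$, and $d_{\rm TV}(\widehat\pi_2,p)\le1/(1+u)\le n^{-1/4}$ for all large $n$. ∎

**Proof of Theorem 4.** Part (ii) follows as in Theorem 2. For part (i), return to the coordinates and events of Section A.1. We perturb the fitted mixture by a component of weight about $1/N$, a device used for nonparametric mixture estimators by Jiang and Zhang (2009).

Fix $k$. Write $\phi=\widehat\phi_k$ and $v=\widehat v_k=\sum_{l=1}^Jv_l$, where $v_l=\lambda_l\kappa(\cdot-c_l)$. The criterion is
$$
\sum_{i\in I_1\cup\dots\cup I_k}\log\{g_{\phi,i}+v(x_i)\}-kN\log(1+\Lambda). \tag{14}
$$
Consider deleting unit $l$, that is, setting $\lambda_l=0$. This lowers the $i$th summand by at most $v_l(x_i)/g_{\phi,i}$. Since $\Lambda\le1$, it raises the last term by at least $N\lambda_l/2$.

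*The first round.* Suppose that $\lambda_l>0$ and $\|c_l-x_0\|\le L^2/2$. By Lemma 4, every $x_i$ is at distance at least $L^2/2$ from $c_l$. Deleting the unit lowers the sum in (14) by at most $2\lambda_le^{-L^2/2}NL^d$, which is less than $N\lambda_l/2$. This contradicts optimality.

Hence $\widehat v_1(x_0)\le e^{-L^2/2}$, and $W_1$ is negligible by (5). The first-round bound follows from (G1), and Lemma 5 applies.

*Later rounds.* Let $k\ge2$. Suppose, for a contradiction, that
$$
v(x_0)\le\frac{e^{-C_0\rho}}{NL^d}. \tag{15}
$$
By (4), $v(x_i)\le1/(NL^d)$ for every local $i$. We show that moving one unit to $c^*$ improves the criterion.

Let $E$ be the set of diffuse indices in the first $k$ rounds with $g_i\le L/N$. Part 2 of Lemma 4 gives $|E|\le L^{d+1}$. Put $r_{il}=v_l(x_i)/\{g_{\phi,i}+v(x_i)\}$, so that $\sum_lr_{il}\le1$. Since $J\ge L^{d+2}$, some $l$ satisfies $\sum_{i\in E}r_{il}\le1/L$. Delete this unit. The summands in (14) fall by the following total amounts.

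- Over $E$, by $-\sum_{i\in E}\log(1-r_{il})\le2/L$.
- Over the local indices, by at most $\sum_{i\text{ local}}v(x_i)/g_{\phi,i}\le2$.
- Over the remaining diffuse indices, by at most $2CN\lambda_l/L$, using part 5 of Lemma 4.

The third loss is covered by the gain of $N\lambda_l/2$ in the last term of (14). So the deletion lowers (14) by at most 3.

Now put $\lambda\kappa(\cdot-c^*)$ in the vacant place, with $\lambda$ on the grid and $\frac12\le N\lambda\le1$. The last term of (14) falls by at most $kN\lambda\le R$, and no summand falls. By Lemma 5, $g_{\phi,i^*}+v(x^*)\le3/(NL^{1/4})$. By (7), the summand for $i^*$ therefore rises by at least $\log(2^{-d-2}L^{1/4}/3)$. This tends to infinity, which contradicts optimality.

Thus (15) is false, and $\widehat v_k(x_0)\ge n^{-\alpha-o(1)}$. By (5), $d_{\rm TV}(\widehat\pi_k,p)\le n^{\alpha-d/2+o(1)}$. ∎
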